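\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Wide Gaps and Clustering Axioms by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-means objective violates Kleinberg's consistency axiom. K{\l}opotek showed that the violation disappears on variationally or residually $k$-separable data: the separating partition is optimal, stays optimal under consistency transformations, and can be detected by a function obeying the axioms. We derive this theorem from the fact that some row sum of a matrix is at most the mean row sum. One short proof covers both kinds of separability and all pseudo-distances, and detection becomes deterministic. We also examine K{\l}opotek's extension to a variable number of clusters. Its relative consistency clause is false as stated, even in Euclidean space. We give counterexamples and prove corrected versions.
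\end{abstract}

\section{Introduction}

Kleinberg's consistency axiom \cite{Kleinberg} asks that a clustering survive when its clusters are tightened and moved apart. Optimal $k$-means clusterings need not do so. The main result of K{\l}opotek \cite{Wide} is that they do when the gaps between clusters are wide compared with the cost. He measures the gaps in two ways, called variational and residual separation. For each he also obtains a scale-invariant, consistent and $k$-rich function that detects the clusters of Euclidean data with high probability.

His argument counts distant pairs in a competing cluster and treats residual separation by analogy. It then analyses two randomized seeding procedures. Non-Euclidean data are reached through two results on shifted distances and an embedding theorem. We replace all these steps by one observation: every block of every partition has a point that is close to all the other points of the block. Applied to a competing partition, this gives optimality. Applied to the separating partition, it gives detection.

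Section~\ref{sec:prev} recalls earlier work. Section~\ref{sec:sep} contains the main theorem and its whole proof. It covers Theorems 1--4, 8, 11 and 12 of \cite{Wide}, with no Euclidean hypothesis and no failure probability.

The next two sections concern the extension to variable $k$, that is, Theorems 5, 6, 13 and 14 of \cite{Wide}. These cannot be proved as stated. Section~\ref{sec:range} establishes detection, scale-invariance and richness with a deterministic subroutine, refutes relative consistency, and restores it under a stronger hypothesis on the data. Section~\ref{sec:euclid} gives a second correction for the variational Euclidean case, which keeps the original data and algorithm. Section~\ref{sec:concl} concludes.

\section{Previous Work}\label{sec:prev}

Let $S$ be a set of $n\ge2$ points. A \emph{pseudo-distance} $d$ on $S$ is a symmetric function that is zero on the diagonal and positive elsewhere. Its least positive value is denoted by $\sigma(d)$. The (kernel) $k$-means cost of a partition $\Gamma$ is
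\[
Q(\Gamma,d)=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{x,y\in C}d(x,y)^2 .
\]
For Euclidean $d$ this is the sum of squared distances to the cluster centroids.

Two distinct points form an \emph{inner pair} of $\Gamma$ if they share a cluster, and a \emph{cross pair} otherwise. A pseudo-distance $d'$ is a \emph{consistency transformation} of $d$ for $\Gamma$ if $d'\le d$ on inner pairs and $d'\ge d$ on cross pairs. It is \emph{lower-bounded} if $\sigma(d')\ge\sigma(d)$. A clustering function $f$ is \emph{consistent} if $f(S,d')=f(S,d)$ for every consistency transformation $d'$ for $f(S,d)$. It is \emph{scale-invariant} if $f(S,\alpha d)=f(S,d)$ for all $\alpha>0$, and \emph{$k$-rich} if every partition into $k$ clusters is one of its values.

Kleinberg \cite{Kleinberg} proved that a consistent, scale-invariant function cannot take all partitions as values. Known ways around this include fixing $k$ \cite{Zadeh}, requiring consistency only when the appropriate number of clusters is unchanged \cite{Cohen}, and returning a hierarchy \cite{Kuroda}. The approach through variational and residual separation is developed in \cite{Note} and \cite{Wide}, which use the same counting and seeding strategy. We know of no different proof. Our theorem numbers and corrections refer to the arXiv text \cite{Wide}; we have not compared it with the journal version \cite{Journal}.

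Our tools are standard. The averaging step is the one behind the fact that a uniformly chosen data point, used as a centre, doubles the cost of a cluster in expectation \cite{Inaba,AV}. The invariance of $k$-means under shifts of squared distances appears in \cite{Roth}, and \cite{Wide} uses the weights $d^2-\sigma(d)^2$ for seeding. The axioms for single linkage with $k$ clusters are known \cite{Kleinberg,Zadeh}; we include their proof for completeness. Single linkage has been used to recover clusters under other separation conditions \cite{BBV,ABS}. The conclusions of \cite{Wide} also remark, without proof, that it can be adapted to the axioms on clusterable data.

\section{Variational and Residual Cluster Separation}\label{sec:sep}

Put $t=0$ in the variational case and $t=\sigma(d)^2$ in the residual case. The two definitions of \cite{Wide} then read the same.

\begin{definition}
A partition $\Gamma$ of $S$ into $k$ clusters is a (variational or residual) \emph{$k$-separation} if every cross pair satisfies
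\begin{equation}\label{eq:sep}
d(x,y)^2>2Q(\Gamma,d)-(n-k-1)t .
\end{equation}
\end{definition}

Let $w(x,y)=d(x,y)^2-t$ for $x\ne y$ and $w(x,x)=0$, so that $w\ge0$. For any partition $\Delta$ put
\begin{equation}\label{eq:W}
W(\Delta)=\sum_{B\in\Delta}\frac1{|B|}\sum_{x,y\in B}w(x,y)=2Q(\Delta,d)-(n-|\Delta|)t .
\end{equation}
Condition \eqref{eq:sep} says exactly that $w>W(\Gamma)$ on cross pairs.

\begin{lemma}\label{lem:hub}
Every block $B$ of every partition $\Delta$ contains a point $h$, its \emph{hub}, such that $w(h,x)\le W(\Delta)$ for all $x\in B$.
\end{lemma}
\begin{proof}
The term of $B$ in \eqref{eq:W} is the mean of the row sums $\sum_{x\in B}w(h,x)$ over $h\in B$. Take an $h$ with the least row sum and use $w\ge0$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $d$ be any pseudo-distance, and let $\Gamma$ be a variational or residual $k$-separation under $d$.
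\begin{enumerate}
\item[(a)] $\Gamma$ is the unique minimizer of $Q(\cdot,d)$ among partitions into $k$ clusters. In particular it is the only $k$-separation.
\item[(b)] $\Gamma$ remains a $k$-separation, and hence the unique optimum, after every consistency transformation (lower-bounded in the residual case).
\item[(c)] There is a deterministic, scale-invariant, consistent and $k$-rich function $L_k$, computable in polynomial time, that returns $\Gamma$ on every such input.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $W(\Delta)\le W(\Gamma)$, then by Lemma~\ref{lem:hub} each block of $\Delta$ lies in the $\Gamma$-cluster of its hub. Thus
\begin{equation}\label{eq:refine}
W(\Delta)\le W(\Gamma)\quad\Longrightarrow\quad\Delta\text{ refines }\Gamma .
\end{equation}
If also $|\Delta|=k$, then $\Delta=\Gamma$. For fixed $k$, the functions $W$ and $2Q$ differ by a constant.

(b) The value of $t$ does not change. Indeed, in the residual case a shortest pair has $w=0$, so it is inner and cannot grow, and no distance may drop below it. Hence $W(\Gamma)$ does not increase, while $w$ does not decrease on cross pairs.

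(c) Let $L_k$ be single linkage: list the pairs by increasing length, breaking ties in a fixed order, and insert them as edges until $k$ components remain. It returns a given partition into $k$ clusters exactly when the pairs listed before all its cross pairs connect each of its clusters.

For $\Gamma$, the pairs joining each hub to the rest of its cluster do this, since they have $w\le W(\Gamma)$. So $L_k$ returns $\Gamma$. On any input, scaling preserves the list, and a consistency transformation never moves a cross pair ahead of an inner pair that preceded it. This gives scale-invariance and consistency. Finally, any partition into $k$ clusters is returned when squared distances are $1$ on its inner pairs and $g>1$ on its cross pairs.
\end{proof}

We call the last distance the \emph{two-level distance} of the partition. It is Euclidean: map $x\in C$ to $(e_x+\sqrt{g-1}\,e_C)/\sqrt2$, with all the vectors $e_x,e_C$ orthonormal. So $k$-richness also holds within Euclidean data. For $g\ge n>k$ the partition is a separation of both kinds, because $2Q=n-k$.

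\section{Range Cluster Separation}\label{sec:range}

Now let the number of clusters vary up to a bound $K$, called $k_x$ in \cite{Wide}. Fix one of the two kinds of separation. From here on, as in \cite{Wide}, all blocks of a separation have at least two points. By Lemma~\ref{lem:hub}, some inner pair is then shorter than every cross pair. So a shortest pair is always inner, and an equilateral set has no separation into two or more blocks.

\begin{definition}
A $k$-separation with $1\le k\le K$ is a \emph{range clustering} if none of its clusters, taken as a data set by itself, has a $j$-separation with $2\le j\le K-k+1$. A function is \emph{range-rich} if its values include all partitions into at most $K$ clusters of at least two points each.
\end{definition}

Algorithms 1 and 2 of \cite{Wide} share the following form $M(S,K)$. For $j=K,\dots,2$, skipping $j>|S|/2$, ask a subroutine for a partition into $j$ clusters. Return it if it is a separation and $M(C,K-j+1)=\{C\}$ for each of its clusters $C$. If no round succeeds, return $\{S\}$. The subroutine in \cite{Wide} is $k$-means++ or a residual variant of it.

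\begin{theorem}\label{thm:detect}
A range clustering $\Gamma$, if it exists, is unique. The algorithm $M$ returns it provided that $|\Gamma|=1$ or the subroutine finds $\Gamma$ in round $|\Gamma|$. With the subroutines $L_j$, the algorithm always returns it, and is scale-invariant and range-rich.
\end{theorem}

\begin{proof}
Let $k=|\Gamma|$ and suppose that $\Delta$ is a separation with $k<|\Delta|\le K$. By \eqref{eq:refine}, one of any two separations refines the other. So $\Delta$ refines $\Gamma$ and induces on some $C\in\Gamma$ a partition $\Delta_C$ into $j$ blocks, where $2\le j\le K-k+1$. Dropping the other blocks from $W(\Delta)$ shows that the cross pairs of $\Delta_C$ satisfy
\[
d(x,y)^2>2Q(\Delta_C,d)-(|C|-j-1)t .
\]
Computing $t$ on $C$ instead of $S$ cannot decrease it, and $|C|>j$. So $\Delta_C$ is a separation of $C$, a contradiction.

Uniqueness now follows from Theorem~\ref{thm:main}(a). All rounds above $k$ fail. In round $k$ the recursive calls on the clusters of $\Gamma$ have no separation to find, so $\Gamma$ is accepted. By Theorem~\ref{thm:main}(c), $L_k$ finds $\Gamma$. Scaling affects neither $L_j$ nor \eqref{eq:sep}. Two-level distances with $g\ge n$ give range-richness, since their clusters are equilateral.
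\end{proof}

It remains to consider consistency, which \cite[Definition 6]{Wide} restricts as follows.

\begin{definition}
A consistency transformation is \emph{relative} if any two pairs $p,q$ that lie in one cluster and share a point satisfy
\begin{equation}\label{eq:rel}
d(p)\le d(q)\quad\Longrightarrow\quad d'(p)\le d'(q)\ \text{ and }\ \frac{d'(q)}{d(q)}\le\frac{d'(p)}{d(p)} .
\end{equation}
\end{definition}

Theorems 5 and 13 of \cite{Wide} assert that such transformations, lower-bounded in the residual case, preserve range clusterings. They need not.

\begin{theorem}\label{thm:counter}
For either kind of separation and all $m\ge3$ and $K\ge2$, there are Euclidean distances $d,d'$ on a set $C$ of $2m$ points with the following properties. The range clustering under $d$ is $\{C\}$, and $d'$ is a lower-bounded relative transformation for it. The range clustering under $d'$ has two clusters.
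\end{theorem}

\begin{proof}
Let $C=A\cup B$ with $|A|=|B|=m$. Fix $x\in A$ and put $A_0=A\setminus\{x\}$. Let $g=g_0+\frac1{10}$, where $g_0=2m-2$ in the variational case and $g_0=1$ in the residual case. Define the squared distances by
\[
\begin{array}{c|ccccc}
 & x,A_0 & A_0,A_0 & B,B & x,B & A_0,B\\\hline
d^2 & 1 & 1+1/g & 1 & g & g+1\\
d'^2 & 1 & 1 & 1 & g & g
\end{array}
\]
Here $d'$ is a two-level distance. To embed $d$, put $x$ at the origin and put $A_0$ and $B$ in orthogonal subspaces. For $A_0$ use unit vectors with mutual inner products $(1-1/g)/2$. For $B$ use vectors of squared norm $g$ with mutual inner products $g-1/2$. Both Gram matrices are positive combinations of the identity and the all-ones matrix, so these vectors exist.

We have $\sigma(d)=\sigma(d')=1$. At $x$ no distance changes. Write $\rho=g/(g+1)$. At a point of $A_0$ the squared distances $1<1+1/g<g+1$ become $1,1,g$, with ratios $1,\rho,\rho$. At a point of $B$ the squared distances $1<g<g+1$ become $1,g,g$, with ratios $1,1,\rho$. So \eqref{eq:rel} holds.

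Under $d'$ the right side of \eqref{eq:sep} for $\{A,B\}$ is $g_0<g$, and both blocks are equilateral. So $\{A,B\}$ is the range clustering. Under $d$ the shortest pairs connect $A$ and connect $B$, so $\{A,B\}$ is the only possible separation besides $\{C\}$. Since $g\le3(m-1)$ and $(m-2)/m\ge1/3$, the right side of \eqref{eq:sep} is now
\[
g_0+\frac{(m-1)(m-2)}{mg}\ge g_0+\frac19>g .
\]
The pairs joining $x$ to $B$ therefore violate \eqref{eq:sep}.
\end{proof}

An algorithm that detects range clusterings with high probability will, with high probability, answer differently on $d$ and $d'$. So Theorems 6 and 14 of \cite{Wide} also fail as stated.

The failure does not depend on starting from a single cluster. Take $k<K$ copies of $C$, translated along a new axis with spacing $L$ under $d$ and $2L$ under $d'$. For large $L$ this is a lower-bounded relative transformation, and the copies form the range clustering under $d$ but not under $d'$.

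Hubs suggest a correction that leaves the axioms unchanged.

\begin{definition}
An \emph{ordinal split} of $C$ is a partition into blocks of at least two points in which every block $B$ has a point $h$ with
\[
d(h,x)<\min\{d(h,z),d(x,z)\}\qquad(x\in B,\ z\in C\setminus B).
\]
A $k$-separation with $k\le K$ is \emph{solid} if none of its clusters has an ordinal split into $j$ blocks with $2\le j\le K-k+1$.
\end{definition}

Requiring the inequality for every $h\in B$ would give the classical Apresjan clusters; see \cite{Kuroda}.

\begin{theorem}\label{thm:solid}
For any pseudo-distance, a solid separation is a range clustering. It remains a solid separation after every relative transformation (lower-bounded in the residual case). Hence, on data having a solid separation, $M$ with the subroutines $L_j$ is scale-invariant, range-rich and consistent under these transformations.
\end{theorem}

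\begin{proof}
By Lemma~\ref{lem:hub}, every separation is an ordinal split, which gives the first claim. After the transformation the partition is still a separation, by Theorem~\ref{thm:main}(b). An ordinal split of a cluster under $d'$ is given by strict comparisons between pairs sharing a point. By the contrapositive of \eqref{eq:rel}, these comparisons already hold under $d$. So no new split appears. The last claim follows from Theorem~\ref{thm:detect}, since two-level distances with $g\ge n$ give solid separations.
\end{proof}

\section{From Pseudo-Distances Back to Euclidean Space}\label{sec:euclid}

For variational separation of Euclidean data, one can instead keep all range clusterings and adjust the axiom. Call a relative transformation \emph{uniform} if \eqref{eq:rel} holds for any two pairs in a cluster, whether or not they share a point. The argument for Theorem 5 of \cite{Wide} then becomes valid, as we show next. It relies on the fact that an inner pair in a Euclidean cluster with centroid $\mu$ satisfies
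\begin{equation}\label{eq:diam}
\|x-y\|^2\le2\|x-\mu\|^2+2\|y-\mu\|^2\le2Q .
\end{equation}
So in a variational separation every inner pair is shorter than every cross pair.

\begin{theorem}\label{thm:uniform}
A variational range clustering is preserved by every uniform relative transformation for which $d'$ is Euclidean.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(b), it suffices to show that a separation $\Delta$ of a cluster under $d'$ is also one under $d$. Let $q$ be a cross pair of $\Delta$ and put $\lambda=d'(q)/d(q)$. Each inner pair $p$ has $d'(p)<d'(q)$. By \eqref{eq:rel} we get $d(p)<d(q)$, and then $\lambda d(p)\le d'(p)$. Thus $2\lambda^2Q(\Delta,d)\le2Q(\Delta,d')<\lambda^2d(q)^2$.
\end{proof}

The residual analogue is false. Take $K=2$ and $|A|=|B|=m\ge3$, with squared distances $1$ in $B$, $2$ in $A$ and $3$ across. They are realized by $a\mapsto e_a$ and $b\mapsto(e_b+\sqrt3\,e_0)/\sqrt2$. Changing $1,2,3$ to $1,1,\frac32$ is a uniform, lower-bounded transformation for $\{A\cup B\}$, and its result is Euclidean. By Theorem~\ref{thm:main}(c), the only possible $2$-separation is $\{A,B\}$. Condition \eqref{eq:sep} reads $3>m$ before the change and $\frac32>1$ after it, so the range clustering changes.

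Finally, $k$-means++ \cite{AV} can be kept as the variational subroutine. It draws the first seed uniformly and each later seed with probability proportional to $D(x)^2$, where $D$ is the distance to the nearest earlier seed. It then runs Lloyd's iterations. The estimate in \cite{Wide} bounds the row sum $r(x)=\sum_{y\in C}d(x,y)^2$ of any seed $x\in C$ by $2Q(\{C\},d)$. This holds only on average: for $C=\{0,1,2\}$ we have $r(0)=5>4$. Averaging gives the following somewhat weaker bound.

\begin{theorem}\label{thm:pp}
Let $\Gamma$ be a partition of Euclidean data into $k$ clusters of at least $m\ge2$ points. Suppose that $d^2>2\gamma Q(\Gamma,d)$ on cross pairs, where $\gamma\ge1$. Then $k$-means++ returns $\Gamma$ with probability at least $1-\frac4{\gamma m}\sum_{i=1}^{k-1}\frac1i$.
\end{theorem}

\begin{proof}
Write $W=2Q(\Gamma,d)$. Once a seed has been drawn, any two points $x,y$ of a cluster without a seed satisfy $D(x)\le D(y)+d(x,y)\le2D(y)$, by \eqref{eq:diam}. So, given the past and the event that the next seed is the first in $C$, each point of $C$ has probability at most $4/|C|$. The conditional expectation of its row sum is at most $8Q(\{C\},d)$.

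Let $H$ be the total of the row sums of the first seeds in all clusters that receive one. Then $\mathbb{E}H\le4W$. If the first $i$ seeds lie in distinct clusters, those clusters carry $D^2$-weight at most $H$, and the others carry at least $(k-i)m\gamma W$. So seed $i+1$ is the first to repeat a cluster with probability at most $4/(\gamma m(k-i))$. Sum over $i$.

If no cluster is repeated, assignment to the nearest seed gives $\Gamma$. Lloyd's iterations never increase the cost or the number of clusters, so by \eqref{eq:refine} they keep $\Gamma$.
\end{proof}

Theorems \ref{thm:detect}, \ref{thm:uniform} and \ref{thm:pp} recover Theorem 6 of \cite{Wide}, with its own algorithm, for uniform transformations of data that have a range clustering. The output distribution is scale-invariant, and two-level distances with large $g$ give richness with probability arbitrarily close to one.

\section{Conclusions}\label{sec:concl}

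For fixed $k$, the agreement between $k$-means and Kleinberg's axioms on widely separated data follows from the existence of hubs. A partition that is no more expensive than a separation must refine it, and the separation itself is connected by pairs shorter than its gaps. Neither step uses geometry or randomness.

For variable $k$, relative consistency needs an additional hypothesis. Solidity suffices for both kinds of separation and all pseudo-distances. Uniformity suffices for variational separation of Euclidean data, but not for residual separation. We leave open which transformations preserve all residual range clusterings.

\end{document}
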